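# Sharp Minimax Rates and Constants for Regression on Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal, Nichols and Turner proved that kernel regression on persistence diagrams with at most $N$ points has mean squared error $O(n^{-1/(N+1)})$, with a constant of order $(16R^2N)^N$. We determine the minimax risk of this problem up to factors independent of the sample size $n$, the cardinality $N$ and the Wasserstein exponent $p$. We then replace the cardinality bound by a bound on total persistence, and find the minimax rate for every degree and every $p$. In that setting we also identify the risk up to a factor $1+o(1)$, and show that the naive kernel estimator with the best bandwidth loses a factor of exactly four. For the bottleneck distance and degree greater than one, the minimax constant has a closed form.

## 1. Introduction

A persistence diagram lists the scales at which the homological features of a data set appear and vanish [9]. We consider the prediction of a real response $Y$ from a diagram $X$. From $n$ independent copies of $(X,Y)$ we want to estimate $m(x)=\mathbb E[Y\mid X=x]$. We assume that $m$ is $L$-Lipschitz for the $p$-Wasserstein distance, that $|m|\le B$, and that the noise variance is at most $\sigma^2$.

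Aggarwal, Nichols and Turner [1] study this problem in their *finite paradigm*, the space $\mathcal D^{N,R}$ of diagrams with at most $N$ points and finite coordinates in $[-R,R]$. The proof of their main theorem gives, for the naive kernel estimator and large $n$,
$$
\mathbb E|\hat m_n(X)-m(X)|^2\le\Big[(16R^2N)^N(2\sigma^2+B^2)+L^2\Big]\,n^{-1/(N+1)}. \tag{1}
$$
We know of no better bound for this problem. For fixed $N$, optimality of the exponent is a routine consequence of Euclidean theory [12, 19]; see [17] for doubling spaces. The difficulty lies in the dependence on $N$. When $R=1$, the bound (1) exceeds the trivial bound $B^2$ unless $\log n>N^2\log N$. Retuning the bandwidth in the proof of (1) gives order $L^2R^2Nn^{-1/(N+1)}$. We will see that this is still too large by a factor $N^{2-2/p}$ when $\log n\ge N$, and it says nothing when the cardinality is unbounded.

On general metric spaces, the closest work is by Meister [18]. He showed that metric entropy of order $\rho^{-\gamma}$ leads to a minimax risk of order $(\log n)^{-2/\gamma}$, attained by a kernel estimator, and he raised the question of sharp asymptotics. To apply such a result one must know the entropy. Entropy estimates are available for Wasserstein spaces of probability measures [13, 15], but diagrams behave differently: their masses are integers, and arbitrarily many points can lie near the diagonal.

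In learning theory, Bartlett and Long [5] and Aiyer et al. [2] study prediction and entropy at the exact fat-shattering scale. Our sharp upper bound is in the same spirit, but rests on a direct construction for Lipschitz functions.

### 1.1. Our Contributions

Let $\mathcal R_n$ be the minimax risk. Let $\mathcal K_n$ be the worst-case risk of the naive kernel estimator with the best deterministic bandwidth.

*(i) The rate in the finite paradigm.* Suppose that at most $E$ points have infinite death time, and put $\ell=\log(e+n/(E+1))$. Under a natural scaling of $B$ and $\sigma$, Theorem 4.2 gives, uniformly in $n,N,E$ and $p\in[1,\infty]$,
$$
\mathcal R_n\asymp\mathcal K_n\asymp L^2R^2N^{2/p}\times
\begin{cases}
\min\{1,\ p/\ell,\ \log(eN/\ell)/\ell\},&\ell\le N,\\
N^{-1}n^{-1/(N+1)},&\ell>N.
\end{cases}
$$
Theorem 4.3 determines the best asymptotic constant in (1), for the kernel estimator and for arbitrary estimators, up to a factor $1+O(\log N/N)$.

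*(ii) Unbounded cardinality.* Replace the bound $N$ by the condition that the $q$th powers of the finite lifetimes sum to at most $M$. Theorem 4.4 shows that $\mathcal R_n\to0$ if and only if $p>q$, and gives the rate in every case. There are transitions at $q=1$ and at $p=2q$.

*(iii) Sharp constants.* On these spaces $\mathcal R_n\sim L^2\rho_n^2/4$ and $\mathcal K_n\sim L^2\rho_n^2$, where $\rho_n$ is the best separation achievable by $n$ diagrams. This answers Meister's question for these spaces. For $p=\infty$ and $q>1$,
$$
\mathcal R_n\sim\frac{L^2RM^{1/q}}{2q}\,\Gamma\!\Big(1+\frac1q\Big)\,\zeta\!\Big(1+\frac1q\Big)\Big(\frac{q+1}{\log n}\Big)^{1+1/q}. \tag{2}
$$

### 1.2. Outline

Section 2 fixes notation and gives two ways of separating diagrams. Section 3 computes packing numbers, and Section 4 turns them into risk bounds. The auxiliary lemmas and the arguments that hold on general metric spaces are in the appendices.

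## 2. Persistence Diagrams and Their Distances

Let $T_R=\{(a,b):-R\le a<b\le R\}$ and $\operatorname{pers}(a,b)=b-a$. A *diagram* is a finite multiset consisting of *ordinary* points in $T_R$ and *essential* points in $[-R,R]\times\{\infty\}$.

A matching between two diagrams pairs some of their points and sends the others to the diagonal. Its $p$-cost is the $l^p$ norm of the list of distances travelled, each measured in the $l^p$ norm of the plane. Essential points can only be paired with each other, at the distance between their birth times. As in [1], $d_p$ is the least cost of a matching, and we allow metrics to take the value $\infty$. Sending an ordinary point $z$ to the diagonal costs $2^{1/p-1}\operatorname{pers}(z)$.

**Lemma 2.1 (Separated Sites).** *Let $z_1,\dots,z_k\in T_R$, with $z_i$ at $l^\infty$ distance at least $\delta_i$ from the other sites and from the diagonal. Let $x_a$ be the diagram with multiplicity $a_i$ at $z_i$. Then*
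$$
d_p(x_a,x_{a'})^p\ge\tfrac12\sum_i|a_i-a_i'|\delta_i^p\quad(p<\infty),\qquad d_\infty(x_a,x_{a'})\ge\max_{i:\,a_i\ne a_i'}\delta_i .
$$

*Proof.* Every matching moves at least $(a_i-a_i')_+$ of the points of $x_a$ at $z_i$ by $\delta_i$ or more. Sum over $i$, exchange $a$ and $a'$, and average the two bounds. The same observation gives the case $p=\infty$. ∎

**Lemma 2.2 (Embedded Cubes).** *Let $Q_1,\dots,Q_N\subset T_R$ be closed axis-parallel squares of side $s$, at $l^\infty$ distance at least $g$ from each other and from the diagonal. Regard $v,v'\in Q_1\times\dots\times Q_N$ as diagrams. Then*
$$
\min\{g,\|v-v'\|_p\}\le d_p(v,v')\le\|v-v'\|_p,
$$
*with equality on the right if $g\ge2s$.*

*Proof.* The matching $v_i\mapsto v_i'$ costs $\|v-v'\|_p$. Any other destination for $v_i$ is at distance at least $g$. If $g\ge2s$, this is at least $\|v_i-v_i'\|_p$. ∎

## 3. The Finite Paradigm and Beyond

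**Definition 3.1 (Diagram Spaces).** For $N\ge1$ and $0\le E\le N$, let $\mathcal D=\mathcal D_E^{N,R}$ consist of the diagrams with at most $N$ points, at most $E$ of them essential. For $q,M>0$ and $E\ge0$, let $\mathcal T=\mathcal T_E^{q,M,R}$ consist of the diagrams with at most $E$ essential points whose ordinary points satisfy $\sum\operatorname{pers}(z)^q\le M$.

The space of [1] is $\mathcal D_N^{N,R}$. Total persistence bounds hold, for example, for tame functions with bounded Lipschitz constant on a compact Riemannian manifold of dimension less than $q$ [7]. Dilation towards the origin shows that $\mathcal D$ and $\mathcal T$ each have $E+1$ connected components. By Lemma 2.2, for an absolute constant $c>0$,
$$
\mathcal D_0^{N,R}\text{ contains an isometric copy of }\big([0,cR/\sqrt N]^{2N},\|\cdot\|_p\big). \tag{3}
$$

**Definition 3.2 (Packing Number).** A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. We write $\mathcal P(S,\rho)$ for the supremum of the sizes of the $\rho$-separated subsets of $S$.

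A partition of $S$ into classes within which all distances are less than $\rho$ has at least $\mathcal P(S,\rho)$ classes. To construct such partitions, call $W\subset\mathbb R^2$ a *$(k,\delta)$-chain* if there is a labelling $\iota:W\to\{1,\dots,k\}$ with
$$
\|z-z'\|_1\le\delta\,\big(1+|\iota(z)-\iota(z')|\big).
$$
Any subset of an $a\times b$ rectangle is such a chain with $k=\lceil4a/\delta\rceil\lceil4b/\delta\rceil$. Indeed, cut the rectangle into equal cells with sides at most $\delta/4$, and number them row by row in alternating directions.

The next lemma is a discrete form of the entropy bound for monotone functions (see [11]). We need its explicit dependence on $p$.

**Lemma 3.1 (Coding Along a Chain).** *The $N$-point multisets in a $(k,\delta)$-chain can be partitioned into at most $\min\{2^{(p+3)k},\binom{N+k}{k}\}$ classes so that any two members of a class admit a bijection of $p$-cost at most $5\delta N^{1/p}$.*

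*Proof.* Recording the number of points with each label gives the binomial bound. For the other bound, let $p<\infty$. Let $A_i$ be the number of points with label at most $i$, and put $t_j=N2^{-jp}/k$. For each $j\ge0$, record $\lfloor A_i/t_j\rfloor$ for all $i\in\{1,\dots,k\}$ divisible by $2^j$.

The record at level $0$ is a nondecreasing sequence of length $k$ in $\{0,\dots,k\}$, so it has at most $4^k$ values. There are at most $k$ entries at all higher levels together. Given the previous level, each has at most $2^p+2\le2^{p+1}$ values. So there are at most $2^{(p+3)k}$ records.

Take two multisets with the same record, sort them by label and match them in order. Let $u_s,u_s'$ be their $s$th labels. If $u_s'-u_s\ge2^j$, then $[u_s,u_s')$ contains a multiple $i$ of $2^j$, and $A_i'<s\le A_i$. The opposite case is symmetric. Hence
$$
\#\{s:|u_s-u_s'|\ge2^j\}\le\sum_{i:\,2^j\mid i}|A_i-A_i'|\le k2^{-j}t_j=N2^{-j(p+1)}.
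$$
It follows that $\sum_s|u_s-u_s'|^p\le\sum_{j\ge0}2^{(j+1)p}N2^{-j(p+1)}\le4^pN$. Minkowski's inequality finishes the proof. ∎

For $u\ge1$ define the nonincreasing function
$$
\phi(u)=\begin{cases}\min\{1,\ p/u,\ \log(eN/u)/u\},&u\le N,\\ e^{1-u/N}/N,&u\ge N.\end{cases}
$$
We will use three elementary properties:

- $\phi(u+1)\asymp\phi(u)$;
- $\phi(u)\ge1/u$ and $\phi(u/2)\le4\phi(u)$ for $2\le u\le N$;
- $\phi(u)\asymp e^{-u/N}/N$ whenever $u/N$ is bounded below by a positive constant.

**Theorem 3.1 (Packing Numbers in the Finite Paradigm).** *There are absolute constants $c,C>0$ such that, for all $N,E,R$, all $p\in[1,\infty]$ and all $u\ge1$,*
$$
\mathcal P\big(\mathcal D,\ CRN^{1/p}\sqrt{\phi(u)}\big)\le(E+1)e^u\le\mathcal P\big(\mathcal D,\ cRN^{1/p}\sqrt{\phi(u)}\big).
$$

*Proof.* Scale so that $R=1$. For $u\le N$ put $\Lambda=\min\{p,\log(eN/u)\}\ge1$.

*Upper bound.* For every integer $k\ge1$, the square $[-1,1]^2$ is a $(k,O(k^{-1/2}))$-chain. Represent each essential point $(a,\infty)$ by $(a,1)$, keeping these points separate from the ordinary ones. We use one of two records.

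- Pad the ordinary part to $N$ points with copies of $(0,0)$. Record the number of essential points, and the class of each part under Lemma 3.1. A bijection of padded multisets induces a matching of no greater cost.
- Record the numbers of ordinary and of essential points with each label.

These give partitions of $\mathcal D$ into classes of diameter $O(N^{1/p}k^{-1/2})$, with at most $(E+1)2^{2(p+3)k}$ and $\binom{N+2k}{2k}$ classes respectively.

Let $k=\lfloor c_0/\phi(u)\rfloor$ for a small absolute constant $c_0$. If $k=0$, then $\phi(u)>c_0$ and we use the $E+1$ components, which have diameter $O(N^{1/p})$. Otherwise $k\asymp1/\phi(u)$, and it suffices to bound one of the two counts by $(E+1)e^u$.

Suppose $u\le N$, so that $k\le c_0u/\Lambda$. If $\Lambda=p$, then $2(p+3)k\le8c_0u\le u$. If $\Lambda=\log(eN/u)$, then
$$
\log\binom{N+2k}{2k}\le2k\log\frac{eN}{k}\le\frac{2c_0u}{\Lambda}\Big(\Lambda+\log\frac{\Lambda}{c_0}\Big)\le u .
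$$
The case $N\le u\le2N$ follows from the case $u=N$ by increasing $C$. For $u\ge2N$,
$$
\binom{N+2k}{N}\le\big(e+2ek/N\big)^N\le\big(e+2c_0e^{u/N}\big)^N\le e^u .
$$

*Lower bound.* The unit $l^p$ ball in $\mathbb R^d$ lies between $d^{-1/p}[-1,1]^d$ and $d^{1-1/p}$ times the unit $l^1$ ball. So its volume $v_{d,p}$ satisfies
$$
2d^{-1/p}\le v_{d,p}^{1/d}\le2ed^{-1/p}. \tag{4}
$$
The $\rho$-balls around a maximal $\rho$-separated subset of the cube (3) cover it. Comparing volumes gives $\mathcal P(\mathcal D,\rho)\ge(c_1N^{1/p-1/2}/\rho)^{2N}$. For $\rho^2=c_1^2N^{2/p-1}e^{-1-u/N}$, this is $e^{N+u}\ge(E+1)e^u$. This settles the range $u\ge N/C_1$ for any absolute constant $C_1$.

For $u<N/C_1$, put $k=\lceil32u/\Lambda\rceil$ and $Q=\lceil e^{\Lambda/2}\rceil$. If $C_1$ is large, then $kQ\le66\sqrt{euN}\le N/2$. Hence $t=\lfloor N/(2kQ)\rfloor\ge N/(4kQ)$.

Choose $k$ sites as in Lemma 2.1 with a common $\delta\asymp k^{-1/2}\asymp\sqrt{\phi(u)}$. Give them multiplicities $ta$, where $a$ runs through the $Q$-ary code of Lemma A.1. This produces at least $Q^{k/8}\ge e^{2u}\ge2e^u$ diagrams, each with at most $N/2$ points. Since $Q^{1/p}\le2\sqrt e$, their mutual distances are at least
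$$
\delta(kt/8)^{1/p}\ge\delta\big(N/(32Q)\big)^{1/p}\gtrsim\delta N^{1/p}.
$$
Finally, add $j$ copies of $(0,\infty)$ for each $0\le j\le\min\{E,\lfloor N/2\rfloor\}$. This multiplies the count by at least $(E+1)/2$. ∎

For $\mathcal T$ we cut the triangle into dyadic layers along the diagonal. Divol and Lacombe [8] use such layers to estimate expected persistence diagrams.

**Theorem 3.2 (Packing Numbers under Bounded Total Persistence).** *Fix $q,M,R,E$ and $p\in[1,\infty]$. If $p\le q$, then $\mathcal P(\mathcal T,\rho)=\infty$ for some $\rho>0$. If $p>q$, put $\theta=q/p\in[0,1)$. Then, as $\rho\to0$,*
$$
\log\mathcal P(\mathcal T,\rho)\asymp
\begin{cases}
\rho^{-q/(1-\theta)}\log(1/\rho),&\text{(a) } q<1,\\
\rho^{-1/(1-\theta)},&\text{(b) } q=1,\text{ or } q>1\text{ and }p<2q,\\
\rho^{-2}\log(1/\rho),&\text{(c) } q>1\text{ and }p=2q,\\
\rho^{-2q/(q+1-2\theta)},&\text{(d) } q>1\text{ and }p>2q.
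\end{cases}
$$

*Proof.* Scale so that $R=1/2$. Constants may depend on the fixed parameters. If $p\le q$, consider for large $j$ the diagrams made of $\lfloor M2^{jq}\rfloor$ copies of $(0,2^{-j})$. Lemma 2.1 with $\delta_j=2^{-j-1}$ shows that they are uniformly separated.

From now on $p>q$. *Layer $j$* is the set of points of $T_R$ with persistence in $(2^{-j-1},2^{-j}]$.

*Upper bounds.* If a diagram has $N_j$ points in layer $j$, then $\sum_jN_j2^{-jq}\le2^qM$. In particular $N_j\le n_j:=\lceil M2^{(j+1)q}\rceil$.

Let $J$ be the largest integer with $2^{J(1-\theta)}\le1/\rho$. For $0\le j\le J$ put $\delta_j=\rho2^{-j\theta}\le2^{-j}$. Then layer $j$ is a $(k_j,\delta_j)$-chain with
$$
k_j\asymp2^{-j}\delta_j^{-2}=\rho^{-2}2^{j(2\theta-1)}.
$$
For each $j\le J$, record $N_j$ and the class of the points in layer $j$ under Lemma 3.1. Also record the essential births, rounded to multiples of $\rho$.

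Match two diagrams with the same record layer by layer, sending the layers $j>J$ to the diagonal. For $p<\infty$, the $p$th power of the cost is at most
$$
5^p\rho^p\sum_{j\le J}N_j2^{-jq}+2M2^{-(J+1)(p-q)}+E\rho^p\lesssim\rho^p .
$$
For $p=\infty$, every point moves by $O(\rho)$. Therefore
$$
\log\mathcal P(\mathcal T,C\rho)\lesssim J^2+\sum_{j\le J}H_j,\qquad H_j=\min\Big\{pk_j,\ \log\binom{n_j+k_j}{k_j}\Big\}.
$$
The term $J^2$ is negligible. We bound the sum using $\log\binom{a+b}{a}\le a\log(e+eb/a)$.

(a) Here $H_j\lesssim2^{jq}\log(1/\rho)$, so the sum is $O(2^{Jq}\log(1/\rho))$.

(b) If $q=1$, then $k_j/n_j\asymp2^{2(1-\theta)(J-j)}$, so $H_j\lesssim2^j(1+J-j)$. If $\theta>1/2$, then $k_j$ grows geometrically up to $k_J\asymp2^J$. In both cases the sum is $O(2^J)$.

(c) Here $H_j\lesssim k_j\asymp\rho^{-2}$, and there are $O(\log(1/\rho))$ terms.

(d) Define the real number $j_*$ by $2^{j_*(q+1-2\theta)}=\rho^{-2}$. Then
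$$
n_j\asymp2^{qj_*}2^{q(j-j_*)},\qquad k_j\asymp2^{qj_*}2^{-(1-2\theta)(j-j_*)}.
$$
Take $a=n_j$ for $j\le j_*$ and $a=k_j$ for $j>j_*$. This gives $H_j\lesssim2^{qj_*}2^{-c|j-j_*|}(1+|j-j_*|)$ for some $c>0$, so the sum is $O(2^{qj_*})$.

*Lower bounds.* Let $j\ge1$ and $k\ge2^j$. A grid in the middle third of layer $j$ provides $k$ sites whose distances from each other, from the other layers and from the diagonal are at least
$$
\delta(j,k)=c\,(2^{-j}/k)^{1/2}.
$$
Put $\gamma=\min\{1,M\}$. In each construction below, the multiplicities are chosen by a code from Lemma A.1, the total persistence is at most $\gamma$, and the separation follows from Lemma 2.1. The parameters $j$ and $k$ are large.

(a) Take $k=2^j$. Form $s=\lfloor\gamma2^{jq}\rfloor$ disjoint blocks of $Q=\lfloor2^j/s\rfloor$ sites, and put one point in each block. The separation is $\gtrsim2^{-j}s^{1/p}\asymp2^{-j(1-\theta)}$. The logarithm of the count is $\gtrsim s\log Q\asymp j2^{jq}$.

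(b) Take $k=2^j$ and use $\lfloor\gamma2^j\rfloor$ of the sites, with multiplicities $0$ or $\lfloor2^{j(q-1)}\rfloor$. The separation is $\gtrsim2^{-j(1-\theta)}$, and the logarithm of the count is $\gtrsim2^j$.

(c) Fix $\lambda\in(1/q,1)$. Use $k$ sites in each of the $s\asymp\log k$ layers with $k^\lambda\le2^j\le k$. In layer $j$ the multiplicities are $0$ or $t_j=\lfloor\gamma2^{jq}/(ks)\rfloor\ge1$. Since $p=2q$, we have $t_j\delta(j,k)^p\asymp k^{-q}/(ks)$ for every such $j$. One binary code of length $ks$ therefore gives separation $\gtrsim k^{-1/2}$. The logarithm of the count is $\gtrsim k\log k$.

(d) Take $k=\lceil2^{jq}\rceil$ and use $\lfloor\gamma2^{jq}\rfloor$ of the sites, with multiplicities $0$ or $1$. The separation is $\gtrsim2^{-j(q+1-2\theta)/2}$, and the logarithm of the count is $\gtrsim2^{jq}$.

In each case consecutive scales have bounded ratio, so the bound extends to all small $\rho$. ∎

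To obtain sharp constants we must exclude ranges of scales on which the packing number is nearly constant.

**Lemma 3.2 (Rapid Growth).** *Let $p>q$, $\eta\in(0,1)$ and $A>0$. Then $\mathcal P(\mathcal T,(1-\eta)\rho)\ge\rho^{-A}\,\mathcal P(\mathcal T,\rho)$ for all small $\rho$.*

*Proof.* Dilate $\mathcal T$ by $1-\eta$ about $(-R,-R)$. The resulting diagrams $x$ have finite coordinates in $[-R,R-2\eta R]$ and total persistence at most $(1-\eta)^qM$. To each we may add any diagram $y$ with coordinates in $[R-2\eta R,R]$ and total persistence at most $M'=M-(1-\eta)^qM$. These $y$ form a translate of $\mathcal T'=\mathcal T_0^{q,M',\eta R}$.

If $a<b\le a'<b'$, then $a'-a\ge b-a$ and $b'-b\ge b'-a'$. So pairing $(a,b)$ with $(a',b')$ costs at least as much as sending both to the diagonal. It follows that
$$
d_p(x\sqcup y,\ x'\sqcup y')\ge\max\{d_p(x,x'),d_p(y,y')\}.
$$
Hence $\mathcal P(\mathcal T,(1-\eta)\rho)\ge\mathcal P(\mathcal T,\rho)\,\mathcal P(\mathcal T',\rho)$. By Theorem 3.2, the last factor grows faster than any power of $1/\rho$. ∎

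The limit $\tau_{d,p}=\lim_{\rho\to0}\rho^d\,\mathcal P(([0,1]^d,\|\cdot\|_p),\rho)$ exists [16], and comparing volumes gives $1\le\tau_{d,p}v_{d,p}\le2^d$. By (4),
$$
w:=2R^2\big(\tau_{2N,p}/N!\big)^{1/N}\asymp R^2N^{2/p-1}, \tag{5}
$$
with absolute constants.

**Theorem 3.3 (Exact Packing Asymptotics).** *As $\rho\to0$ with all other parameters fixed:*

1. *$\mathcal P(\mathcal D,\rho)\sim(w/\rho^2)^N$.*
2. *If $p=\infty$ and $q>1$, then with $I=\Gamma(1+1/q)\zeta(1+1/q)$,*
$$
\log\mathcal P(\mathcal T,\rho)\sim(q+1)M\beta,\qquad\text{where }\ \beta=\Big(\frac{2RI}{qM\rho^2}\Big)^{q/(q+1)}.
$$

*Proof.* *Part 1.* Cover $T_R$ by $k$ squares of side $s$. The diagrams with $N$ ordinary points are covered by $1$-Lipschitz images of subsets of $\binom{N+k-1}{N}$ cubes of side $s$ in $\mathbb R^{2N}$. The other diagrams are covered by finitely many $1$-Lipschitz images of bounded sets of dimension at most $2N-1$. Thus
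$$
\limsup_{\rho\to0}\rho^{2N}\mathcal P(\mathcal D,\rho)\le\binom{N+k-1}{N}s^{2N}\tau_{2N,p}.
$$
Conversely, take $k$ disjoint closed squares of side $s$ in $T_R$, and apply Lemma 2.2 to each choice of $N$ of them. Diagrams arising from different choices are at distance at least $g>0$. So the lower limit is at least $\binom kNs^{2N}\tau_{2N,p}$. In both bounds let $s\to0$ with $ks^2\to2R^2$.

*Part 2.* Expanding the logarithm in a series, and separately integrating by parts, gives
$$
\int_0^\infty-\log(1-e^{-s^q})\,ds=I,\qquad\int_0^\infty\frac{s^q}{e^{s^q}-1}\,ds=\frac Iq. \tag{6}
$$
Put $\nu=2R\rho^{-2}\beta^{-1/q}$, so that $\nu I=qM\beta$. Put $s_j=\beta^{1/q}j\rho$. Since $q>1$, the mesh $\beta^{1/q}\rho$ tends to $0$.

For the upper bound, record the number $a_{ij}$ of points in each cell
$$
[i\rho,(i+1)\rho)\times[(i+j)\rho,(i+j+1)\rho),\qquad j\ge2 .
$$
Also record the number of essential births in each interval $[i\rho,(i+1)\rho)$. Unrecorded points are at distance less than $\rho$ from the diagonal. So two diagrams with the same record are at distance less than $\rho$.

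For each $j$, at most $2R/\rho+2$ cells meet $T_R$. Moreover $\sum a_{ij}s_{j-1}^q\le M\beta$. The number of possible arrays $(a_{ij})$ is therefore at most
$$
e^{M\beta}\prod_{j\ge1}\big(1-e^{-s_j^q}\big)^{-(2R/\rho+2)}.
$$
By comparison with the first integral in (6), the logarithm of this is at most $M\beta+(1+o(1))\nu I\sim(q+1)M\beta$. The essential points add only $O(\log(1/\rho))$.

For the lower bound we use independent geometric multiplicities, as in the theory of random partitions [10]. Fix $K>1$, and let $I_K$ and $J_K$ be the two integrals in (6) restricted to $[1/K,K]$. Take the sites $(i\rho,(i+j)\rho)\in T_R$ with $s_j\in[1/K,K]$. For small $\rho$ they all have $j\ge2$, so distinct diagrams on them are $\rho$-separated by Lemma 2.1. Each such $j$ has $(1+o(1))2R/\rho$ sites, uniformly in $j$.

Give the sites independent multiplicities with $\mathbb P(a_{ij}=r)\propto e^{-rs_j^q}$ for $r\ge0$, and let $U=\sum a_{ij}s_j^q$. Each configuration has probability $e^{-U}/\Xi$, where $\Xi$ is the normalizing constant. Riemann sums give
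$$
\log\Xi\sim\nu I_K,\qquad\mathbb EU\sim\nu J_K,\qquad\operatorname{Var}U=O(\nu).
$$
By Chebyshev's inequality, the event $|U-\mathbb EU|\le\nu^{2/3}$ has probability at least $1/2$ for small $\rho$. It therefore contains at least $\exp\{(1-o(1))\nu(I_K+J_K)\}$ configurations. Since $J_K<I/q$, all of them satisfy $U\le M\beta$ for small $\rho$, and so belong to $\mathcal T$. Now let $K\to\infty$. ∎

## 4. Minimax Guarantees

**Definition 4.1 (Regression Setup).** Let $(S,d)$ be a separable metric space and let $L,B,\sigma>0$. A law of $(X,Y)$ on $S\times\mathbb R$ is *admissible* if $Y=m(X)+\epsilon$, where

- $m$ is $L$-Lipschitz and $|m|\le B$;
- $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le\sigma^2$.

The *risk* of an estimator $\hat m$ based on $n$ independent observations is $\mathbb E|\hat m(X)-m(X)|^2$, where $X$ is a new independent input. We write $\mathcal R_n$ for the infimum over estimators of the supremum of the risk over admissible laws.

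**Definition 4.2 (Kernel Risk).** The *naive kernel estimator* $\hat m_h(x)$ is the mean of those $Y_i$ with $d(X_i,x)\le h$, and is $0$ if there are none. This is the estimator in (1). We write $\mathcal K_n$ for the infimum over $h>0$ of its worst-case risk.

Clearly $\mathcal R_n\le\mathcal K_n$. The next theorem is proved in Appendix B. Parts 1 and 2 are standard arguments (compare [12, 18]) with attention to the constants. Parts 3 and 4 provide the matching bounds.

**Theorem 4.1 (Risk Bounds from Packing Numbers).** *Let $S$ be totally bounded, let $\rho>0$, and write $\mathcal P(\rho)=\mathcal P(S,\rho)$ and $V=4\sigma^2+16B^2$.*

1. *The risk of $\hat m_\rho$ is at most $L^2\rho^2+V\mathcal P(\rho)/n$.*
2. *If $L\rho\le2B$, then*
$$
\mathcal R_n\ge\frac{L^2\rho^2}{4}\Big(1-\frac{n}{\mathcal P(\rho)}\min\Big\{1,\frac{L^2\rho^2}{4\sigma^2}\Big\}\Big).
$$
*This part also holds when $\mathcal P(\rho)=\infty$.*
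3. *If $S$ has at most $E+1$ connected components and $\eta\in(0,1)$, then*
$$
\mathcal R_n\le\frac{1+\eta}{1-\eta}\Big(\frac12+2\eta\Big)^2L^2\rho^2+\frac{VH}{\eta(1-\eta)n},
$$
*where*
$$
H=\mathcal P(\rho)\log\frac{30\,\mathcal P(\eta\rho)}{\eta\,\mathcal P(\rho)}+(E+1)\log\Big(2+\frac{2B}{\eta L\rho}\Big).
$$
4. *If $S$ contains an isometric copy of $([0,2h_0]^{2N},\|\cdot\|_p)$ with $\rho\le h_0\le2B/L$, then*
$$
\mathcal K_n\ge\min\Big\{\frac{\min(B,\sigma)^2}{1+n/\mathcal P(\rho)},\ \ \big(1-e^{-n/4^N}\big)\Big(\frac{2N}{2N+1}\Big)^2L^2\rho^2,\ \ \frac{L^2h_0^2}{4}\Big\}.
$$

The largest diameter of a component of $\mathcal D$ is of order $RN^{1/p}$, so the natural size of $m$ is $LRN^{1/p}$. For results uniform in $N$ we assume, for some $\kappa\ge1$,
$$
\kappa^{-1}LRN^{1/p}\le B\le\kappa LRN^{1/p},\qquad\kappa^{-1}LR\le\sigma\le\kappa LRN^{1/p}. \tag{7}
$$
Every fixed choice of the parameters satisfies (7) for some $\kappa$. As $N$ grows, (7) allows both a fixed noise level and a fixed signal-to-noise ratio.

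**Theorem 4.2 (Minimax Rate in the Finite Paradigm).** *Let $S=(\mathcal D_E^{N,R},d_p)$ and assume (7). Put $\ell=\log(e+n/(E+1))$ and*
$$
\psi=\begin{cases}\min\{1,\ p/\ell,\ \log(eN/\ell)/\ell\},&\ell\le N,\\ N^{-1}n^{-1/(N+1)},&\ell>N.\end{cases}
$$
*For all $n,N\ge1$, $0\le E\le N$ and $p\in[1,\infty]$,*
$$
\mathcal R_n\asymp\mathcal K_n\asymp L^2R^2N^{2/p}\,\psi,
$$
*with constants depending only on $\kappa$.*

*Proof.* Rescale $Y$ so that $LRN^{1/p}=1$. Since $n/(N+1)\le e^\ell\le4n$, we have $\psi\asymp e^{-\ell/(N+1)}/N$ when $\ell>N$.

*Upper bound.* If $\ell\le2$, then $\psi\asymp1$, and every $\hat m_h$ has risk at most $4B^2+\sigma^2$. If $\ell>2$, then $n/(E+1)\ge e^\ell/2$. Take $h=CRN^{1/p}\sqrt{\phi(u)}$. Theorem 3.1 and Theorem 4.1(1) give
$$
\mathcal K_n\lesssim\phi(u)+e^{u-\ell}\qquad\text{for every }u\ge1 .
$$
For $\ell\le N$ choose $u=\ell/2$. Then $\phi(u)\le4\psi$ and $e^{-\ell/2}\le2/\ell\le2\psi$. For $\ell>N$ choose
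$$
u=1+\frac{N\ell}{N+1}-\log N\ \ge\ 1+\frac N8 .
$$
Both terms are then of order $e^{-\ell/(N+1)}/N$.

*Lower bound.* Take $\rho=cRN^{1/p}\sqrt{\phi(u)}$, where $c$ is the constant of Theorem 3.1, decreased so that $c\le1/\kappa$. Then $L\rho\le B$ and $n/\mathcal P(\rho)\le e^{\ell-u}$.

For $\ell\le N$ choose $u=\ell+1$. Theorem 4.1(2) gives $\mathcal R_n\ge c^2\phi(\ell+1)/8\gtrsim\psi$.

For $\ell>N$ choose $u=N+N\ell/(N+1)$, so that $\phi(u)=e^{-\ell/(N+1)}/N$. Since $\sigma\ge1/(\kappa N)$,
$$
\frac{n}{\mathcal P(\rho)}\cdot\frac{L^2\rho^2}{4\sigma^2}\le\frac14e^{\ell-u}N^2\phi(u)=\frac14Ne^{-N}\le\frac12 .
$$
Again $\mathcal R_n\ge c^2\phi(u)/8\gtrsim\psi$. ∎

For fixed $p<\infty$ and fixed $E$, the relative risk $\mathcal R_n/B^2$ is thus $O(1/\log n)$ however large $N$ is. For the bottleneck distance, it tends to zero exactly when $\log N=o(\log n)$.

We now return to the regime of (1), in which $N$ is fixed and $n\to\infty$.

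**Theorem 4.3 (Best Constant in the Finite Paradigm).** *In the setting of Theorem 4.2, let $w$ be as in (5) and let $N\ge N_0(\kappa)$. As $n\to\infty$, all limit points of*
$$
\frac{n^{1/(N+1)}\,\mathcal R_n}{L^2w/4}\qquad\text{and}\qquad\frac{n^{1/(N+1)}\,\mathcal K_n}{L^2w}
$$
*are $1+O(\log N/N)$, where the implied constant depends only on $\kappa$.*

*Proof.* Put $r_n=n^{-1/(N+1)}$ and $\rho^2=twr_n$ for a fixed $t>0$. By Theorem 3.3(1), $\mathcal P(\rho)/n\sim t^{-N}r_n$. By (5) and (7),
$$
V\lesssim NL^2w,\qquad\min(B,\sigma)^2\gtrsim L^2w/N .
$$

For the upper bounds take $t=N^{4/N}=1+O(\log N/N)$. Theorem 4.1(1) gives $\limsup\mathcal K_n/r_n\le L^2wt+VN^{-4}$. In Theorem 4.1(3) take $\eta=1/N$. Then $\mathcal P(\eta\rho)/\mathcal P(\rho)\to N^{2N}$, and the second term of $H$ is $O(\log n)=o(nr_n)$. Hence
$$
\limsup_{n\to\infty}\frac{\mathcal R_n}{r_n}\le\big(1+O(1/N)\big)\frac{L^2wt}{4}+O\Big(\frac{V\log N}{N^2}\Big).
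$$
Both bounds have the required form.

For the lower bounds take $t=N^{-4/N}$. In Theorem 4.1(2),
$$
\frac{n}{\mathcal P(\rho)}\cdot\frac{L^2\rho^2}{4\sigma^2}\to\frac{t^{N+1}L^2w}{4\sigma^2}=O(N^{-3}),
$$
which gives the claim for $\mathcal R_n$. By (3), Theorem 4.1(4) applies with a fixed $h_0$. After division by $r_n$, its three terms tend to
$$
N^4\min(B,\sigma)^2\gtrsim N^3L^2w,\qquad\Big(\frac{2N}{2N+1}\Big)^2L^2wt,\qquad\infty .
$$
For large $N$ the second is the smallest. ∎

For $p=\infty$ we have $\tau_{2N,\infty}=1$, so the minimax constant is asymptotic to $eL^2R^2/(2N)$ as $N\to\infty$. For $p=2$ it is asymptotic to $(2/\pi)L^2R^2\Theta_{2N}^{1/N}$, where $\Theta_d$ is the maximal density of a sphere packing in $\mathbb R^d$.

**Theorem 4.4 (Sharp Risk without a Cardinality Bound).** *Let $S=(\mathcal T_E^{q,M,R},d_p)$, with all parameters fixed. If $p\le q$, then $\inf_n\mathcal R_n>0$. If $p>q$, put $\rho_n=\sup\{\rho:\mathcal P(S,\rho)\ge n\}$. Then*
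$$
\mathcal R_n\sim\tfrac14L^2\rho_n^2,\qquad\mathcal K_n\sim L^2\rho_n^2,
$$
*and*
$$
\rho_n^2\asymp
\begin{cases}
(\log\log n/\log n)^{2/q-2/p},&q<1,\\
(\log n)^{-2(1-q/p)},&q=1,\text{ or }q>1\text{ and }p<2q,\\
\log\log n/\log n,&q>1\text{ and }p=2q,\\
(\log n)^{-(1+1/q-2/p)},&q>1\text{ and }p>2q.
\end{cases}
$$
*For $p=\infty$ and $q>1$, formula (2) holds.*

*Proof.* The case $p\le q$ follows from Theorem 3.2 and Theorem 4.1(2). Let $p>q$. Inverting Theorem 3.2 gives the order of $\rho_n$, and in particular $\rho_n\to0$.

Fix $\eta\in(0,1)$, and put $\rho_+=(1-\eta)^{-2}\rho_n$ and $\rho_-=(1-\eta)^2\rho_n$. By the definition of $\rho_n$,
$$
\mathcal P\big(\rho_n/(1-\eta)\big)<n\le\mathcal P\big((1-\eta)\rho_n\big).
$$
Lemma 3.2 then shows that $\mathcal P(\rho_+)/n$ and $n/\mathcal P(\rho_-)$ are both $O(\rho_n^A)$ for every $A$.

Apply parts 1 and 3 of Theorem 4.1 at $\rho_+$. By Theorem 3.2, $H/\mathcal P(\rho_+)$ is bounded by a fixed power of $1/\rho_n$. So both remainder terms are $o(\rho_n^2)$, and
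$$
\mathcal K_n\le(1+o(1))L^2\rho_+^2,\qquad\mathcal R_n\le(1+o(1))\frac{1+\eta}{1-\eta}\Big(\frac12+2\eta\Big)^2L^2\rho_+^2 .
$$

Next apply parts 2 and 4 at $\rho_-$. Part 4 is available for every fixed $N$ by (3), because $S$ contains $\mathcal D_0^{N,R'}$ for small $R'$. We obtain
$$
\mathcal R_n\ge(1-o(1))\frac{L^2\rho_-^2}{4},\qquad\mathcal K_n\ge(1-o(1))\Big(\frac{2N}{2N+1}\Big)^2L^2\rho_-^2 .
$$
Letting $\eta\to0$ and $N\to\infty$ proves both equivalences.

Finally, for $p=\infty$ and $q>1$, inverting Theorem 3.3(2) gives
$$
\rho_n^2\sim\frac{2RI}{q}\,M^{1/q}\Big(\frac{q+1}{\log n}\Big)^{1+1/q},
$$
and (2) follows. ∎

**Remark 4.1.** These are worst-case statements, and the least favourable law may change with $n$. The factor four is proved for the naive kernel with a deterministic bandwidth, which is the setting of (1). The estimator that attains the minimax constant uses $L$, $B$ and $\sigma$, and it aggregates a very large finite family. We do not claim that it is computationally practical.

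## Appendix A. Technical Lemmas

**Lemma A.1 (Gilbert–Varshamov Bound).** *For integers $Q\ge2$ and $k\ge1$, the set $\{0,\dots,Q-1\}^k$ contains at least $Q^{k/8}$ words at mutual Hamming distance at least $k/4$.*

*Proof.* The open Hamming balls of radius $k/4$ around a maximal such family cover all words. By the Chernoff bound, each ball contains a fraction at most $e^{-kD}$ of the words, where
$$
D=\tfrac34\log\tfrac{3Q}4+\tfrac14\log\tfrac{Q}{4(Q-1)}.
$$
For $Q=2$ we have $D>0.13$, and for $Q\ge3$ we have $D\ge\frac34\log Q-0.57$. In both cases $D\ge\frac18\log Q$. ∎

The next lemma is the source of the constant $1/4$. The count along a spanning forest goes back to Kolmogorov and Tikhomirov [16]. The accuracy $L\rho/2$ is obtained by letting the net depend on the function.

**Lemma A.2 (One-Sided Nets).** *In the setting of Theorem 4.1(3), there is a finite family $F$ of Borel functions $S\to[-B,B]$ with $\log|F|\le H$ and the following property. Every $L$-Lipschitz $m:S\to[-B,B]$ is within uniform distance $(\frac12+2\eta)L\rho$ of a member of $F$.*

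*Proof.* Fix an $\eta\rho$-separated set $G$ of size $\mathcal P(\eta\rho)$. By maximality there is a Borel map $x\mapsto\bar x\in G$ with $d(x,\bar x)<\eta\rho$.

Given $m$, go through $G$ in nonincreasing order of $m$. Keep a point if it is at distance at least $\rho$ from all points already kept. The set $A$ of kept points has $|A|\le\mathcal P(\rho)$. For each $y\in G$ there is $a\in A$ with $d(a,y)<\rho$ and $m(a)\ge m(y)$. Consequently
$$
m(y)\le\max\{m(a):a\in A,\ d(a,y)<\rho\}\le m(y)+L\rho .
$$
Round each $m(a)$ to a nearest multiple $v_a$ of $\eta L\rho$, and set
$$
f(x)=\max\{v_a:a\in A,\ d(a,\bar x)<\rho\}-L\rho/2,
$$
truncated to $[-B,B]$. Then $|f-m|\le L\rho/2+\eta L\rho/2+\eta L\rho$. Let $F$ be the set of all functions obtained in this way.

There are at most $(e\mathcal P(\eta\rho)/\mathcal P(\rho))^{\mathcal P(\rho)}$ possible sets $A$. Fix one, and join two of its points when their distance is less than $4\rho$. The open $2\rho$-balls around $A$ cover $S$, and balls from different components of this graph are disjoint. So the graph has at most $E+1$ components.

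Choose a rooted spanning forest. The value $v_a$ at a root has at most $2+2B/(\eta L\rho)$ possibilities. Given the value at its parent, any other value has at most $8/\eta+3\le11/\eta$ possibilities. Multiplying these counts and using $11e<30$ gives $\log|F|\le H$. ∎

We also need aggregation with a leading constant close to one, assuming only a second moment. The procedure below is a progressive mixture [4, 14] in which the exponential is replaced by its quadratic Taylor polynomial, following Catoni [6].

**Lemma A.3 (Aggregation).** *Let $F$ be a finite family of Borel functions $S\to[-B,B]$ and let $\eta\in(0,1)$. There is an estimator whose risk under every admissible law is at most*
$$
\frac{1+\eta}{1-\eta}\min_{f\in F}\mathbb E|f(X)-m(X)|^2+\frac{V\log|F|}{\eta(1-\eta)n}.
$$

*Proof.* Let $\chi(u)=1+u+u^2/2\ge1/2$. Since $\chi(u)\chi(-u)=1+u^4/4\ge1$, we have
$$
\log\chi(u)\ge-\log\chi(-u)\ge u-u^2/2 .
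$$
Put $\lambda=\eta/V$ and let $\pi_1$ be uniform on $F$. For $t=1,\dots,n$ define
$$
f_t=\sum_f\pi_t(f)f,\qquad g_t(f)=(Y_t-f_t(X_t))^2-(Y_t-f(X_t))^2,\qquad\pi_{t+1}(f)=\frac{\pi_t(f)\chi(\lambda g_t(f))}{D_t},
$$
where $D_t$ is the normalizing constant. The estimator is $n^{-1}\sum_{t=1}^nf_t$.

Let $\mathbb E_t$ denote expectation given $X_t$ and the first $t-1$ observations. The factorization
$$
g_t(f)=\big(f(X_t)-f_t(X_t)\big)\big(2Y_t-f(X_t)-f_t(X_t)\big)
$$
gives $\mathbb E_tg_t(f)^2\le V(f(X_t)-f_t(X_t))^2$. Also $\sum_f\pi_t(f)g_t(f)=-s_t$, where $s_t=\sum_f\pi_t(f)(f(X_t)-f_t(X_t))^2$. Hence
$$
\mathbb E_tD_t\le1-\lambda s_t+\lambda^2Vs_t/2\le1,
$$
and so $\mathbb E\log D_t\le0$.

Fix $f\in F$, and let $r$ and $r_t$ be the risks of $f$ and $f_t$. Then $\mathbb Eg_t(f)=r_t-r$ and $\mathbb Eg_t(f)^2\le2V(r_t+r)$. Taking expectations in $\log\pi_{n+1}(f)\le0$ yields
$$
\log|F|\ge\sum_{t=1}^n\mathbb E\log\chi(\lambda g_t(f))\ge\lambda\sum_{t=1}^n\big((1-\eta)r_t-(1+\eta)r\big).
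$$
By convexity, the risk of the estimator is at most $n^{-1}\sum_tr_t$. ∎

## Appendix B. Additional Proofs

*Proof of Theorem 4.1.* We first note an extension property. Suppose $A$ is a finite $\rho$-separated set and $L\rho\le2B$. Any assignment of the values $\pm L\rho/2$ to $A$ extends to an admissible regression function, namely
$$
x\mapsto\max\{-L\rho/2,\ L\rho/2-L\,d(x,A^+)\},
$$
where $A^+$ is the set of points given the positive value. In all lower bounds the noise is independent $N(0,\sigma^2)$. For a bandwidth $h$ we write $Z=\#\{i:d(X_i,X)\le h\}$.

*Part 1.* Let $h=\rho$ and condition on $X,X_1,\dots,X_n$. The mean squared error is at most $L^2\rho^2+\sigma^2/Z$ if $Z\ge1$, and at most $B^2$ if $Z=0$. In both cases it is at most $L^2\rho^2+V/(1+Z)$.

Form a graph on the $n+1$ inputs by joining those at distance at most $\rho$. Its independent sets have size at most $\mathcal P(\rho)$. The Caro–Wei inequality [3] states that every finite graph has an independent set of size at least $\sum_v1/(1+\deg v)$. By exchangeability, $\mathbb E[1/(1+Z)]\le\mathcal P(\rho)/(n+1)$.

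*Part 2.* Let $X$ be uniform on a finite $\rho$-separated set $A$. Put $\gamma=L\rho/2$ and $m(a)=\gamma\xi_a$, where the $\xi_a$ are independent uniform signs.

Condition on the inputs. Suppose that $j$ of them equal $a$, and put $s=j\gamma^2/\sigma^2$. The posterior mean of $\xi_a$ is $\tanh(\gamma\sigma^{-2}\sum_{i:X_i=a}Y_i)$. So the Bayes risk for $m(a)$ is
$$
\gamma^2\big(1-\mathbb E\tanh(s+\sqrt s\,W)\big),\qquad W\sim N(0,1).
$$
The function $\tanh$ is odd, $1$-Lipschitz and at most $1$. Hence the expectation is at most $\min\{1,s\}\le j\min\{1,\gamma^2/\sigma^2\}$. The average of $j$ over $a\in A$ is $n/|A|$. Taking the supremum over $A$ gives the claim.

*Part 3.* Apply Lemma A.3 to the family of Lemma A.2.

*Part 4.* We give an unfavourable law for each bandwidth $h$.

*Case $h<\rho$.* Let $X$ be uniform on a $\rho$-separated set of size $\mathcal P(\rho)$, and let $m\equiv B$. Given $Z$, the mean squared error is $B^2$ if $Z=0$ and $\sigma^2/Z$ otherwise. This is at least $\min(B,\sigma)^2/(1+Z)$. Since $\mathbb EZ=n/\mathcal P(\rho)$, Jensen's inequality gives the first term.

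*Case $\rho\le h\le h_0$.* We use a set $A\subset\mathbb R^{2N}$ divided into two classes.

- For $p<\infty$, take $A=\{0,h\}^{2N}$, divided by the parity of the number of nonzero coordinates.
- For $p=\infty$, take the classes $\{\pm h\}^N\times\{0\}^N$ and $\{0\}^N\times\{\pm h\}^N$.

In both cases $A$ is $h$-separated, has at most $4^N$ points, and fits in the cube after a translation. The closed $h$-ball around a point of $A$ contains no other point of its own class. It contains exactly $D$ points of the opposite class, where $D=2N$ for $p<\infty$ and $D=2^N\ge2N$ for $p=\infty$.

Let $X$ be uniform on $A$, and let $m=\pm Lh/2$ according to the class. Given $X=x$ and $Z\ge1$, the estimator has mean $m(x)(1-D)/(1+D)$. Its bias therefore has absolute value $LhD/(D+1)$. Since $\mathbb P(Z\ge1\mid X)\ge1-e^{-n/4^N}$, this gives the second term.

*Case $h>h_0$.* Let $X$ be uniform on two points at distance $h_0$, with $m=\pm Lh_0/2$. The estimator takes the same value at both points, so its risk is at least $L^2h_0^2/4$. ∎

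## References

[1] S. Aggarwal, J. Nichols and K. Turner. Kernel regression using persistence diagrams. arXiv:2611.25295, 2026.

[2] S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[3] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[4] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37, 2009.

[5] P. L. Bartlett and P. M. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *J. Comput. System Sci.* 56, 1998.

[6] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 2012.

[7] D. Cohen-Steiner, H. Edelsbrunner, J. Harer and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10, 2010.

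[8] V. Divol and T. Lacombe. Estimation and quantization of expected persistence diagrams. arXiv:2105.04852, 2021.

[9] H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. American Mathematical Society, 2010.

[10] B. Fristedt. The structure of random partitions of large integers. *Trans. Amer. Math. Soc.* 337, 1993.

[11] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* 98, 2007.

[12] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[13] C. J. Im and J. M. Jeon. Sharp local entropy bounds in the Wasserstein space. arXiv:2611.20685, 2026.

[14] A. Juditsky, P. Rigollet and A. B. Tsybakov. Learning by mirror averaging. *Ann. Statist.* 36, 2008.

[15] B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. arXiv:1105.0360, 2011.

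[16] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)* 17, 1961.

[17] S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. arXiv:1110.4300, 2011.

[18] A. Meister. Optimal classification and nonparametric regression for functional data. *Bernoulli* 22, 2016.

[19] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
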